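\documentclass[a4paper,11pt]{amsart}

\usepackage{amsmath,amsfonts,amssymb,amsthm,url}
\usepackage[utf8]{inputenc}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\ttheta}{\tilde{\boldsymbol{\theta}}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\br}{\mathbf{r}}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\E}{E}

\begin{document}
\title[The Three-Point Emax Model as an Open Cone]{The Three-Point Emax Model as an Open Cone: A Short Proof of the Existence Theorem for the MLE}
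\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This note concerns maximum likelihood estimation in the Emax dose-response model with a three-point design. Aletti, Flournoy, May and Tommasi showed that the maximum likelihood estimate (MLE) exists exactly when the sample means are increasing and concave. They found it in closed form and, for all other data, exhibited a limiting curve that fits better than every Emax curve. We give a short proof of all these statements. At the three doses, the Emax curves are exactly the positive combinations of a step and a straight line, plus a constant, so they form an open cone. The existence criterion follows at once, and a single application of Pythagoras' theorem gives all the limiting fits. We also rederive their formula for Firth's modified score, and prove that this score has no admissible root when the means are concave but not increasing.
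\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}
The Emax model is a standard description of a response that grows with the dose and then saturates \citep[e.g.,][]{holford1981}. Its three-parameter version has a locally D-optimal design supported on the two extreme doses and one interior dose \citep{dette2010}, which gives three-point designs a special role. As in the Michaelis--Menten model \citep[see][]{hadeler2007}, a finite sample need not admit a least squares estimate.

For three-point designs with Gaussian errors, the question was settled by \citet{aletti2025}. Their main result has two parts. If the three sample means are increasing and concave, the MLE is unique and explicit. Otherwise the MLE does not exist, and one of four limiting fits, selected by the data, is strictly better than every Emax curve. We know of no other proof of this result. \citet{zhang2025} quote it in a study of binary responses.

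The first part is a short calculation, and the work lies in the second. There \citeauthor{aletti2025} treat concave and convex data by unrelated methods. For concave data they use a pooling inequality followed by nested subcases (their Lemma~A.4 and Proposition~3.4; we use the numbering of the arXiv version). For convex data they construct a line lying between a concave and a convex graph, using the hyperplane separation theorem and an analysis of the crossings of the graphs (Lemma~A.1). Two more auxiliary results handle the sign of the slope (Proposition~A.2 and Corollary~A.3).

The proof given here needs none of these steps. It rests on the identity~\eqref{eq:key}, which shows that the possible vectors of mean responses fill an open cone with two faces. A point outside an open set has no nearest point in that set, and this already proves non-existence. The two kinds of unfavorable data correspond to the two faces, so they are exchanged by swapping two basis vectors. As a result, one inequality, \eqref{eq:pyth}, covers all four limiting fits.

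The general tools are classical. Viewing least squares as a search for the nearest mean vector is the expectation surface approach to nonlinear regression \citep[see][]{bates1988}; \citet{gutjahr2017} use this geometry to test for a dose-response effect. Describing shape constraints by the edges of a cone, and projecting onto that cone, is standard in shape-restricted regression \citep[see][]{hildreth1954,fraser1989,meyer2013}. Our contribution is to reduce the three-point Emax problem exactly to such a cone problem.

Section~\ref{sec:notation} fixes the notation. Section~\ref{sec:MLE} contains the whole proof of the main result and uses no outside theorem. Section~\ref{sec:Firth}, which that proof does not need, treats Firth's modified score. Section~\ref{sec:concl} summarizes the practical consequences.

\section{Model and Notation}\label{sec:notation}
A response at the dose $x\in[a,b]$, where $0\le a<b$, is modeled as $\eta(x,\btheta)+\varepsilon$, with independent $N(0,\sigma^2)$ errors and
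\begin{equation}\label{eq:emax}
\eta(x,\btheta)=\theta_0+\theta_1\,\frac{x}{x+\theta_2}.
\end{equation}

\subsection{Parameter Space}
Following \citet{aletti2025}, we measure doses from $a$ and write the mean as
\begin{equation}\label{eq:shifted}
\tilde\eta(x,\ttheta)=\alpha+\beta\,\frac{x-a}{x-a+\gamma},
\qquad
\ttheta=(\alpha,\beta,\gamma)\in\Theta=\mathbb{R}\times(0,\infty)^2 .
\end{equation}
Our $\alpha,\beta,\gamma$ are their $\tilde\theta_0,\tilde\theta_1,\tilde\theta_2$. The curves \eqref{eq:emax} and \eqref{eq:shifted} coincide when
\begin{equation}\label{eq:change}
\alpha=\theta_0+\frac{a\,\theta_1}{\theta_2+a},\qquad
\beta=\frac{\theta_1\theta_2}{\theta_2+a},\qquad
\gamma=\theta_2+a .
\end{equation}
We call $\btheta$ \emph{admissible} if it corresponds to a point of $\Theta$, that is, if $\theta_2>-a$ and $\theta_1\theta_2>0$.

\subsection{Design and Shapes of the Data}
At each of the doses $x_1=a<x_2<x_3=b$ we observe $n_i\ge1$ responses with mean $\bar y_i$, and we put $n=n_1+n_2+n_3$. On $\mathbb{R}^3$ we use the inner product, norm and mean
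\[
\langle\bz,\bz'\rangle=\sum_{i=1}^3 n_iz_iz_i',\qquad
\|\bz\|^2=\langle\bz,\bz\rangle,\qquad
\bar z=\frac1n\sum_{i=1}^3 n_iz_i .
\]
Let $\by=(\bar y_1,\bar y_2,\bar y_3)$, so that $\bar y$ is the grand mean, and let $\bmu(\ttheta)$ be the vector with entries $\tilde\eta(x_i,\ttheta)$. The residual sum of squares equals $\|\by-\bmu(\ttheta)\|^2$ plus a term free of $\ttheta$. Hence an MLE is a minimizer of $\|\by-\bmu(\ttheta)\|$ over $\Theta$.

In terms of the slopes
\[
m_1=\frac{\bar y_2-\bar y_1}{x_2-x_1},\qquad m_2=\frac{\bar y_3-\bar y_1}{x_3-x_1},
\]
every sample has exactly one of the following shapes:
\begin{itemize}
\item[] \textbf{Increasing concave:} $m_1>m_2$ and $\bar y_1<\bar y_2<\bar y_3$;
\item[] \textbf{Case 1:} $m_1>m_2$, but $\bar y_1<\bar y_2<\bar y_3$ fails;
\item[] \textbf{Case 2:} $m_1\le m_2$.
\end{itemize}

\section{Maximum Likelihood Estimator}\label{sec:MLE}
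Put $u=x_2-a$ and $v=b-a$, so that $0<u<v$. A constant, a step and a straight line give the basis
\[
\one=(1,1,1),\qquad \bs=(0,1,1),\qquad \bt=(0,u,v)
\]
of $\mathbb{R}^3$. Write the data in this basis as $\by=\bar y_1\one+p\,\bs+m\,\bt$. Then
\begin{equation}\label{eq:coord}
\bar y_2-\bar y_1=p+mu,\qquad
\bar y_3-\bar y_2=m(v-u),\qquad
m_1-m_2=\frac{p\,(v-u)}{uv}.
\end{equation}
The three shapes are therefore sign patterns:
\begin{equation}\label{eq:signs}
\begin{gathered}
\text{increasing concave}\iff p>0,\ m>0;\\
\text{Case 1}\iff p>0,\ m\le0;\qquad\quad
\text{Case 2}\iff p\le0 .
\end{gathered}
\end{equation}
The next lemma describes the model in the same basis.

\begin{lemma}\label{lem:cone}
The map $\bmu$ is a bijection from $\Theta$ onto the open cone
\[
\mathcal{C}=\{c_0\one+c_1\bs+c_2\bt:\ c_0\in\mathbb{R},\ c_1>0,\ c_2>0\}.
\]
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:cone}.]
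Since $uv\,\bs+\gamma\,\bt=\big(0,\,u(v+\gamma),\,v(u+\gamma)\big)$, we have
\begin{equation}\label{eq:key}
\bmu(\ttheta)=\alpha\,\one+\frac{\beta}{(u+\gamma)(v+\gamma)}\,\big(uv\,\bs+\gamma\,\bt\big),
\end{equation}
which lies in $\mathcal{C}$. Conversely, a point of $\mathcal{C}$ has this form for exactly one $\ttheta\in\Theta$, namely $\alpha=c_0$, $\gamma=uv\,c_2/c_1$ and $\beta=c_1(u+\gamma)(v+\gamma)/(uv)$.
\end{proof}

\subsection{Existence and Closed Form of the MLE}

\begin{theorem}[\citealp{aletti2025}]\label{th:MLE}
The MLE exists if and only if the data are increasing concave. It is then unique, its curve passes through the three points $(x_i,\bar y_i)$, and
\[
\hat\alpha=\bar y_1,\qquad
\hat\beta=\frac{m_1m_2}{m_1-m_2}\,(b-x_2),\qquad
\hat\gamma=\frac{\bar y_3-\bar y_2}{m_1-m_2}.
\]
\end{theorem}
\begin{proof}[Proof of Theorem~\ref{th:MLE}.]
By Lemma~\ref{lem:cone}, the MLEs correspond one-to-one to the points of $\mathcal{C}$ nearest to $\by$. By \eqref{eq:signs}, the data are increasing concave exactly when $\by\in\mathcal{C}$.

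If $\by\notin\mathcal{C}$, there is no nearest point. Indeed, $\mathcal{C}$ is open, so for $\bz\in\mathcal{C}$ and small $\epsilon>0$ the point $\bz+\epsilon(\by-\bz)$ lies in $\mathcal{C}$ and is strictly closer to $\by$.

If $\by\in\mathcal{C}$, the only nearest point is $\by$ itself. Then \eqref{eq:key} gives $\hat\alpha=\bar y_1$ and $\hat\gamma=uv\,m/p$, which is the stated value by \eqref{eq:coord}. Since the curve interpolates the means, $u+\hat\gamma=\hat\beta/m_1$ and $v+\hat\gamma=\hat\beta/m_2$. Subtracting these equations gives $\hat\beta$.
\end{proof}

\begin{corollary}\label{cor:MLE}
If the data are increasing concave and $\hat\gamma\ne a$, the MLE of $\btheta$ is
\[
\hat\theta_0=\bar y_1-\frac{a\hat\beta}{\hat\gamma-a},\qquad
\hat\theta_1=\hat\beta+\frac{a\hat\beta}{\hat\gamma-a},\qquad
\hat\theta_2=\hat\gamma-a .
\]
\end{corollary}
\begin{proof}[Proof of Corollary~\ref{cor:MLE}.]
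Solve \eqref{eq:change} for $\btheta$.
\end{proof}

\begin{remark}
The condition $\hat\gamma\neq a$ holds automatically when $a=0$. It is implicit in Corollary~3.3 of \citet{aletti2025}, where a denominator vanishes without it. If $\hat\gamma=a>0$, the fitted curve $\hat\alpha+\hat\beta-a\hat\beta/x$ has the form \eqref{eq:shifted} but not the form \eqref{eq:emax}.
\end{remark}

\subsection{The Best Limiting Fit when There Is No MLE}
Let $\bar y_{23}=(n_2\bar y_2+n_3\bar y_3)/(n_2+n_3)$, and let $m_0x+q_0$ be the least squares line of the points $(x_i,\bar y_i)$ with weights $n_i$. For $x\in[a,b]$ define
\[
\eta^*(x)=
\begin{cases}
\bar y_1+(\bar y_{23}-\bar y_1)\,1_{\{x>a\}} & \text{in Case 1, if } \bar y_{23}>\bar y_1,\\
\bar y & \text{in Case 1, if } \bar y_{23}\le\bar y_1,\\
m_0x+q_0 & \text{in Case 2, if } m_0>0,\\
\bar y & \text{in Case 2, if } m_0\le0.
\end{cases}
\]

\begin{theorem}[\citealp{aletti2025}]\label{th:limit}
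In Cases 1 and 2, the function $\eta^*$ is a pointwise limit of Emax curves, and
\[
\sum_{i=1}^3n_i\big[\bar y_i-\eta^*(x_i)\big]^2<\sum_{i=1}^3n_i\big[\bar y_i-\tilde\eta(x_i,\ttheta)\big]^2
\qquad\text{for all }\ttheta\in\Theta .
\]
\end{theorem}
\begin{proof}[Proof of Theorem~\ref{th:limit}.]
Let $(\bg,\bg')=(\bs,\bt)$ in Case 1 and $(\bg,\bg')=(\bt,\bs)$ in Case 2. By \eqref{eq:signs}, the coefficient $d$ of $\bg'$ in $\by$ satisfies $d\le0$ in both cases. Orthogonalize the basis $\one,\bg,\bg'$ to obtain
\[
\one,\qquad \be=\bg-\bar g\,\one,\qquad \bw=\bg'-\bar g'\one-\kappa\,\be .
\]
Here $\kappa>0$, because $\kappa\|\be\|^2$ equals
\begin{equation}\label{eq:cov}
\langle\bs-\bar s\,\one,\ \bt-\bar t\,\one\rangle=n\bar t-n\bar s\,\bar t=n_1\bar t>0 .
\end{equation}
Any $\bz\in\mathcal{C}$ has positive coefficients $c$ and $d'$ on $\bg$ and $\bg'$. In the orthogonal basis we thus have, for some real $\lambda$,
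\[
\by=\bar y\,\one+\lambda\,\be+d\,\bw,\qquad
\bz=\bar z\,\one+\lambda'\be+d'\bw,\qquad\text{with } \lambda'=c+\kappa d'>0 .
\]
Put $\lambda_+=\max(\lambda,0)$ and $\bz^*=\bar y\,\one+\lambda_+\be$. Since $\lambda'>0$, we have $|\lambda-\lambda'|\ge|\lambda-\lambda_+|$. Since $d\le0<d'$, we have $|d-d'|>|d|$. By Pythagoras' theorem,
\begin{equation}\label{eq:pyth}
\begin{aligned}
\|\by-\bz\|^2&\ge(\lambda-\lambda')^2\|\be\|^2+(d-d')^2\|\bw\|^2\\
&>(\lambda-\lambda_+)^2\|\be\|^2+d^2\|\bw\|^2=\|\by-\bz^*\|^2 .
\end{aligned}
\end{equation}

Now $\bar y\,\one+\lambda\be$ is the least squares fit of $\by$ on $\one$ and $\bg$, and $\lambda$ is its slope. For $\bg=\bs$ this fit is $(\bar y_1,\bar y_{23},\bar y_{23})$, and $\lambda=\bar y_{23}-\bar y_1$. For $\bg=\bt$ it is the least squares line, and $\lambda=m_0$. Hence $z_i^*=\eta^*(x_i)$ in all four cases, and \eqref{eq:pyth} is the required inequality by Lemma~\ref{lem:cone}.

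Finally, in \eqref{eq:shifted} take $\alpha=\eta^*(a)$. The step arises from $\beta=\bar y_{23}-\bar y_1$ and $\gamma\to0$, the line from $\beta=m_0\gamma$ and $\gamma\to\infty$, and the constant from $\gamma=1$ and $\beta\to0$.
\end{proof}

\section{Firth's Modified Score}\label{sec:Firth}
When there is no MLE, \citet{aletti2025} propose solving the modified score equation $\mathbf{U}+\mathbf{A}=\mathbf{0}$ of \citet{firth1993}. Here $\mathbf{U}$ is the score for $\btheta$, with $\sigma$ fixed. If $O$ and $I$ denote the observed and expected information, then \citep[see][]{kosmidis2009}
\[
A_j=\tfrac12\trace\big\{I^{-1}\E\big[(\mathbf{U}\mathbf{U}^T-O)\,U_j\big]\big\},\qquad j=1,2,3 .
\]

\subsection{The Modification for a General Design}
For completeness we derive the other theorem of \citeauthor{aletti2025}, their formula for $\mathbf{A}$. The ingredients are the same as theirs. We take the trace before summing over the doses, as in the bias formulas of \citet{box1971} and \citet{cook1986}, so that all three components come from one function $h$.

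Let $\xi$ be the empirical distribution of the $n$ doses, now with any number $M\ge3$ of support points in $[a,b]$. Put $f_k(x)=x/(x+\theta_2)^k$ and
\begin{gather*}
M_{l,k}=\E_\xi\big[x^l/(x+\theta_2)^k\big],\qquad V_{1,k}=\Var_\xi(f_k),\\
\Cov_{12}=\Cov_\xi(f_1,f_2),\qquad D=V_{1,1}V_{1,2}-\Cov_{12}^2 .
\end{gather*}
For admissible $\btheta$ we have $\theta_2\neq0$, so the polynomials $(x+\theta_2)^2$, $x(x+\theta_2)$ and $x$ are linearly independent. As their degrees are at most two, $1,f_1,f_2$ are linearly independent on any three doses. Thus $D>0$.

\begin{theorem}[\citealp{aletti2025}]\label{th:Firth}
For admissible $\btheta$,
\begin{equation}\label{eq:h}
\mathbf{A}=\E_\xi[h\,\nabla\eta],\qquad\text{where}\quad h=\frac{V_{1,1}\,f_3-\Cov_{12}f_2}{\theta_1D}.
\end{equation}
Explicitly,
\begin{align*}
A_1&=(V_{1,1}M_{1,3}-\Cov_{12}M_{1,2})/(\theta_1D),\\
A_2&=(V_{1,1}M_{2,4}-\Cov_{12}M_{2,3})/(\theta_1D),\\
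A_3&=-(V_{1,1}M_{2,5}-\Cov_{12}M_{2,4})/D .
\end{align*}
\end{theorem}
\begin{proof}[Proof of Theorem~\ref{th:Firth}.]
The gradient of \eqref{eq:emax} in $\btheta$ is $\nabla\eta=(1,f_1,-\theta_1f_2)^T$. Its Hessian $H$ has $H_{23}=H_{32}=-f_2$, $H_{33}=2\theta_1f_3$, and zeros elsewhere. Let $J=\E_\xi[\nabla\eta\,\nabla\eta^T]$. Summing over the $n$ observations,
\[
\mathbf{U}=\sigma^{-2}\sum\varepsilon\,\nabla\eta,\qquad
I=n\sigma^{-2}J,\qquad
O=I-\sigma^{-2}\sum\varepsilon H .
\]
The third moments of the centered Gaussian vector $\mathbf{U}$ vanish, and $-\E[O\,U_j]=n\sigma^{-2}\E_\xi[H\,(\nabla\eta)_j]$. Hence $\mathbf{A}=\E_\xi\big[\tfrac12\trace(J^{-1}H)\,\nabla\eta\big]$.

The Schur complement of $J_{11}=1$ in $J$ is the covariance matrix of $(f_1,-\theta_1f_2)$, and its inverse is the lower right block of $J^{-1}$. So $(J^{-1})_{23}=\Cov_{12}/(\theta_1D)$ and $(J^{-1})_{33}=V_{1,1}/(\theta_1^2D)$, which gives $\tfrac12\trace(J^{-1}H)=h$. The explicit form follows from $\E_\xi[f_k]=M_{1,k}$ and $\E_\xi[f_kf_l]=M_{2,k+l}$.
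\end{proof}

\subsection{No Admissible Root in Case 1}
\citet{aletti2025} observed in simulations that Firth's method nearly always fails in Case 1. The identity \eqref{eq:key} shows that it must fail.

\begin{proposition}\label{prop:noroot}
For the three-point design and data in Case 1, no admissible $\btheta$ satisfies $\mathbf{U}+\mathbf{A}=\mathbf{0}$.
\end{proposition}
\begin{proof}[Proof of Proposition~\ref{prop:noroot}.]
Identify each function of $x$ with its vector of values at the three doses. By \eqref{eq:h},
\[
\mathbf{U}+\mathbf{A}=\sigma^{-2}\sum_{i=1}^3n_i\big[\bar y_i-\eta(x_i,\btheta)+\sigma^2h(x_i)/n\big]\nabla\eta(x_i,\btheta).
\]
The three gradients are linearly independent because $J$ is invertible. An admissible root therefore satisfies $\by=\theta_0\one+\theta_1f_1-\sigma^2h/n$.

Let $\br=uv\,\bs+\gamma\,\bt$ and $\rho=\theta_2/\{\gamma(u+\gamma)(v+\gamma)\}$, where $\gamma=\theta_2+a$. Note that $\theta_1\rho>0$. By \eqref{eq:change} and \eqref{eq:key}, $f_1=(a/\gamma)\one+\rho\,\br$. With primes denoting derivatives in $\theta_2$, we have $f_2=-f_1'$ and $f_3=f_1''/2$. So, up to multiples of $\one$,
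\[
f_1=\rho\,\br,\qquad f_2=-\rho'\br-\rho\,\bt,\qquad f_3=\tfrac12\rho''\br+\rho'\bt .
\]
In particular $V_{1,1}=\rho^2\Var_\xi(\br)$ and $\Cov_{12}=-\rho\rho'\Var_\xi(\br)-\rho^2\Cov_\xi(\br,\bt)$. In the basis $\one,\br,\bt$, the coefficient of $\bt$ in $h$ is then
\[
\frac{V_{1,1}\,\rho'+\Cov_{12}\rho}{\theta_1D}=-\frac{\rho^3\Cov_\xi(\br,\bt)}{\theta_1D}.
\]
This is negative, since $\Cov_\xi(\br,\bt)=uv\Cov_\xi(\bs,\bt)+\gamma\Var_\xi(\bt)>0$ by \eqref{eq:cov}. Hence $\by=\bar y_1\one+c\,\br+\delta\,\bt$ with $c$ real and $\delta>0$, that is, $p=c\,uv$ and $m=c\gamma+\delta$. Now $p>0$ forces $m>0$, which excludes Case 1 by \eqref{eq:signs}.
\end{proof}

\begin{remark}
Table~1 of \citet{aletti2025} reports one nonzero success rate in Case 1, namely $1.18\%$. By Proposition~\ref{prop:noroot}, a numerical solution counted there cannot be an exact admissible root.
\end{remark}

\section{Practical Consequences and Conclusions}\label{sec:concl}
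On a three-point design, the Emax model is a linear model in a step and a straight line, with both coefficients required to be positive. The unconstrained estimates of these coefficients are the numbers $p$ and $m$ in \eqref{eq:coord}, and their signs determine the outcome:
\begin{itemize}
\item if $p>0$ and $m>0$, the MLE is given by Theorem~\ref{th:MLE};
\item if $p>0$ and $m\le0$, the best limiting fit is a step or a constant (Theorem~\ref{th:limit}), and neither the MLE nor an admissible Firth estimate exists (Proposition~\ref{prop:noroot});
\item if $p\le0$, there is no MLE, and the best limiting fit is a line or a constant (Theorem~\ref{th:limit}).
\end{itemize}
The second item supports the advice of \citet{aletti2025} to collect further data in Case 1. With four or more doses the mean vectors no longer fill an open set, so our argument, like the theorem it proves, is specific to three-point designs.

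\end{document}
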